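\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{definition}{Definition}
\newtheorem*{note}{Note}
\newtheorem{asm}{Assumption}
\renewcommand{\theasm}{A\arabic{asm}}
\numberwithin{equation}{section}

\newcommand{\x}{\bm{x}}
\newcommand{\w}{\bm{w}}
\newcommand{\vv}{\bm{v}}
\newcommand{\uu}{\bm{u}}
\newcommand{\g}{\bm{g}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Transferable Adversarial Perturbations of Optimal Size\\ for Two-layer ReLU Networks}
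\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charles, Rosenberg and Papailiopoulos proved that one direction can be adversarial for many linear classifiers at once, and for many two-layer ReLU networks with nonnegative output weights. Later work removed the sign restriction for trained networks and obtained perturbations of norm $O(\sqrt{d/k})$ for data with $k$ clusters in $\R^d$. For random cluster centers that work requires $k=O(\sqrt d)$, so its bound never falls below $d^{1/4}$. We prove the bound $O(\sqrt{d/k})$ for $k$ up to order $d/\ln n$, where $n$ is the sample size. At the top of this range the perturbation has norm $O(\sqrt{\ln n})$, while the inputs have norm of order $\sqrt d$. The perturbation is computed from an independent sample. It defeats every KKT point of margin maximization, of any width, on almost all of at least one class. It defeats both classes if the network is within a constant factor of optimal, has bounded width, or uses leaky ReLUs. The theorem extends to networks with training errors, and its norm bound is optimal up to a constant. We also show that norm $O(\sqrt{d/k}+\sqrt{k\ln n})$ defeats every KKT point on both classes.
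\end{abstract}

\section{Introduction}

A small change to an input can alter the prediction of an accurate neural network \citep{szegedy}. Often the change need not be tailored to the input \citep{moosavi} or to the network \citep{papernot}. Even the difference of the two class means can serve as an attack \citep{tramer}. We would like to know when one perturbation must work against every network that training could return, and how small it can be.

\citet{charles} gave a geometric answer to the first question. Their Theorem~1 finds a direction that is adversarial for two linear classifiers trained on independent samples, on a constant fraction of the data. Their Theorem~2 finds a direction that is adversarial, on one class, for all accurate two-layer ReLU networks with nonnegative output weights. Neither theorem bounds the distance to be traveled, and the authors list norm constraints as a natural next step. They also give an example in which the SVM direction fails against a ReLU network.

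The strongest later results that we know use the implicit bias of training. Once gradient flow on the logistic or exponential loss has fit the data with small loss, it converges in direction to a KKT point of margin maximization \citep{lyu,ji}. \citet{vardi} showed that, for $k$ nearly orthogonal training points of norm $\sqrt d$, one perturbation of norm $O(\sqrt{d/k})$ flips every training point for every two-layer KKT point. \citet{frei} extended this to test points from a mixture of $k$ Gaussian clusters. Both papers require $kp\lesssim d$, where $p$ bounds the inner products between different clusters. If the centers are random, or the noise has unit variance, then $p\gtrsim\sqrt d$. Hence $k=O(\sqrt d)$, and the resulting bound is at least of order $d^{1/4}$. The experiments of \citet{vardi} suggest that the restriction is unnecessary, and \citet{frei} conjecture that many more clusters can be allowed. \citet{li} analyze gradient descent in finite time, for orthogonal centers and $d=\Omega(k^{10})$. Other explanations of adversarial examples rely on random weights \citep{daniely,bubeck}, or on directions orthogonal to the data in which the initialization survives \citep{melamed,rabinovich}. Those perturbations depend on the network being attacked.

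\paragraph{Our Contributions: }We remove the condition $kp\lesssim d$. In Section~\ref{sec:conic} we isolate a property shared by all stationary points of training, with output weights of either sign. We show that every linear separator of the training set is an adversarial direction for networks with this property. In Section~\ref{sec:hard} we prove a deterministic bound for all KKT points that contains the main theorem of \citet{vardi} and assumes no relation between $k$ and $p$. Section~\ref{sec:soft} has our main result, Theorem~\ref{thm:main}, which reaches norm $O(\sqrt{d/k})$ for nearly $d$ random clusters and allows training errors. In Section~\ref{sec:limits} we show that this norm is optimal, and that the theorem's distinction between one class and both classes is necessary at its level of generality.

\section{Overview}

\paragraph{Notation:} Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\sigma(u)=\max\{0,u\}$. A training set $S$ is a list of examples $(\x_i,y_i)\in\R^d\times\{\pm1\}$ for $1\le i\le n$, where $n\ge2$. A function $f$ classifies $(\x,y)$ correctly if $yf(\x)>0$. Following \citet{charles}, we call a direction \emph{adversarial} at a correctly classified point if some positive step along it changes the prediction.

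\begin{definition}
A vector $\vv$ is a \emph{separator} of $S$ if $y_i\ip{\vv}{\x_i}\ge1$ for all $i$.
\end{definition}

The shortest separator is the hard-margin SVM without offset. Its norm is $1/\gamma$, where $\gamma$ is the margin of $S$. Every attack in this paper sends an input $\x$ with label $y$ to $\x-ty\vv$, for a separator $\vv$ and a step $t$.

Some assumption on the network is needed once both signs are allowed in the output layer. If no two inputs differ by a multiple of $\vv$, a wide network can fit the projections of the data onto $\vv^\perp$, and is then constant along $\vv$. We assume that each neuron lies, up to its output sign, in the cone generated by the vectors $y_i\x_i$. We call such networks \emph{conic}. Our first result is an informal version of Theorem~\ref{thm:sep}.

\begin{theorem}
Let $S$ have inputs of norm at most $R$ and margin $\gamma$. A perturbation of norm $O((R^2+1)/\gamma)$ along the SVM direction fools every conic network that fits $S$, at every point of $S$.
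\end{theorem}

In high dimension the perturbation can be far smaller than the inputs. The next statement summarizes Theorem~\ref{thm:main} and Corollary~\ref{cor:main}.

\begin{theorem}
Let the data have $k$ random Gaussian clusters, with $\ln n\ll k\ll\min\{d,n\}/\ln n$. From an independent sample one can compute a perturbation of norm $O(\sqrt{d/k})$ such that, with high probability, every conic network that fits the training set misclassifies $99\%$ of the perturbed points of at least one class. For linear classifiers, leaky ReLU networks and networks of nearly minimal norm in this family, this holds for both classes.
\end{theorem}

To see the difficulty, normalize the cone coefficients to sum to one. A typical cluster then contributes about $d/k$ to the output at its own points. The other clusters can contribute as much as $\sqrt d$. When $k\gg\sqrt d$ this interference can dominate, and bounding it point by point loses too much.

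We bound it in distribution, in three steps. First, up to an error of order $d/k$, the output of a conic network has the same distribution on either class as on fresh Gaussian noise. Second, an accurate network must therefore be small on most of that noise. The identity $\sigma(u)-\sigma(-u)=u$ then forces the signed sum of its weight vectors to be short. Third, vectors in the cone can hardly cancel, so every partial sum is short as well. This prevents the neurons from all being far from active at once. On almost every input, a step of order $d/k$ moves enough of them to change the sign of the output.

\section{Transferability from Linear Classifiers to ReLU Networks}\label{sec:conic}

\begin{definition}
An \emph{$S$-conic network} is a function $f(\x)=\sum_j s_j\sigma(\ip{\w_j}{\x}+b_j)$, with $s_j\in\{\pm1\}$, together with coefficients $\beta_{ij}\ge0$ such that
\begin{equation}\label{eq:conic}
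s_j\w_j=\sum_{i=1}^n\beta_{ij}y_i\x_i,\qquad |b_j|\le m_j:=\sum_{i=1}^n\beta_{ij}.
\end{equation}
Its \emph{masses} are $M_y=\sum_{j:s_j=y}m_j$ and $M=M_1+M_{-1}$. Its \emph{path norm} is $P=\sum_j\|\w_j\|$.
\end{definition}

Training produces such networks. Let $f_{\bth}(\x)=\sum_{j=1}^La_j\sigma(\ip{\tilde\w_j}{\x}+\tilde b_j)$ with $L\ge2$, and consider the problem
\begin{equation}\label{eq:mm}
\min_{\bth}\ \tfrac12\|\bth\|^2\quad\text{subject to}\quad y_if_{\bth}(\x_i)\ge1\ \text{ for all }i.
\end{equation}
A \emph{KKT point} is a feasible $\bth$ satisfying
\begin{equation}\label{eq:kkt}
(\tilde\w_j,\tilde b_j)=a_j\sum_i\lambda_i\sigma'_{ij}y_i(\x_i,1),\qquad
a_j=\sum_i\lambda_iy_i\sigma(\ip{\tilde\w_j}{\x_i}+\tilde b_j).
\end{equation}
Here $\sigma'_{ij}\in[0,1]$ is a subgradient of $\sigma$ at $\ip{\tilde\w_j}{\x_i}+\tilde b_j$, and $\lambda_i\ge0$ vanishes unless $y_if_{\bth}(\x_i)=1$. Global minimizers of \eqref{eq:mm} are KKT points \citep{lyu}. Moving $|a_j|$ inside the ReLU gives \eqref{eq:conic} with $\beta_{ij}=a_j^2\lambda_i\sigma'_{ij}$.

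There are other examples. Let $\ell$ be a nonincreasing $C^1$ loss and let $\lambda>0$. Every Clarke stationary point of $\sum_i\ell(y_if_{\bth}(\x_i))+\frac\lambda2\|\bth\|^2$ satisfies \eqref{eq:kkt} with $\lambda_i=-\ell'(y_if_{\bth}(\x_i))/\lambda$, so it is conic. The same computations give \eqref{eq:conic} for the leaky activation $\sigma(u)-\sigma(-\kappa u)$ with slope $\kappa\in(0,1]$. Each leaky neuron is the sum of two ReLU neurons satisfying \eqref{eq:conic}, with opposite signs and masses $m_j$ and $\kappa m_j$. The case $\kappa=1$ covers linear classifiers such as the perceptron and the soft-margin SVM without offset.

Taking inner products in \eqref{eq:conic} gives the following fact. \citet{vardi} use a version of it for nearly orthogonal data.

\begin{lemma}\label{lem:mono}
Let $f$ be $S$-conic. If $y_i\ip{\uu}{\x_i}\ge0$ for all $i$, then $s_j\ip{\w_j}{\uu}\ge0$ for all $j$, and so $f$ is nondecreasing along $\uu$. If $\vv$ is a separator of $S$, then $s_j\ip{\w_j}{\vv}\ge m_j$ for all $j$.
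\end{lemma}

\begin{theorem}\label{thm:sep}
Suppose $\|\x_i\|\le R$ for all $i$. Let $\vv$ be a separator of $S$, and let $f$ be an $S$-conic network that takes both signs. Then $yf(\x-ty\vv)<0$ whenever $\|\x\|\le R$, $y\in\{\pm1\}$ and $t>R^2+1$.
\end{theorem}

Thus, for separators through the origin, the failure of transfer from linear classifiers to ReLU networks described by \citet{charles} cannot occur at a stationary point of training.

\section{Small Perturbations for Two-layer ReLU Networks}

\subsection{Hard-margin Networks}\label{sec:hard}

We begin with a deterministic bound for KKT points. Write $K(\x,\x')=\ip{\x}{\x'}+1$. Partition $S$ into nonempty clusters, each with a single label, and let $k_y\ge1$ be the number of clusters with label $y$. Suppose that $K(\x_i,\x_i)\le D$ for all $i$, and that $|K(\x_i,\x_l)|\le p$ when $i$ and $l$ lie in different clusters. We say that $\x$ is \emph{attached} to a cluster $I$ if
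\[
|K(\x,\x_l)|\le p\ \text{ for } l\notin I,\qquad K(\x,\x_l)\le K(\x_i,\x_l)+2p\ \text{ for } i,l\in I.
\]

\begin{theorem}\label{thm:hard}
Let $\bth$ be a KKT point of \eqref{eq:mm} and let $\vv$ be a separator of $S$. If $\x$ is attached to a cluster with label $y$, then
\[
yf_{\bth}(\x-ty\vv)\le-1\qquad\text{for all } t\ge4p+2D/k_{-y}.
\]
\end{theorem}

\begin{note}
\citet{vardi} assume that $\|\x_i\|^2=d$, that $np\le(d+1)/3$, and that each class has at least $cn$ points. Take singleton clusters, so that each $\x_i$ is attached to its own cluster. Then $\vv=\frac3{2d}\sum_iy_i\x_i$ is a separator of norm at most $\sqrt{3n/d}$, and $t=O(d/(cn))$ suffices. This recovers their bound $O(\sqrt{d/(c^2n)})$.
\end{note}

\subsection{Soft-margin Networks and Independent Samples}\label{sec:soft}

We now draw the data at random and allow training errors. Fix $\eps\in(0,\frac14]$, and let $C$ be a sufficiently large constant depending only on $\eps$. Constants in $O(\cdot)$ may also depend on $\eps$.

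\begin{asm}\label{A1}
The centers $\bmu_1,\dots,\bmu_k$ are independent $N(0,I_d)$ vectors. Their labels are fixed in advance, and each label is used at least $\eps k$ times. A sample from $\mD$ is $\bmu_c+\tau\bm\xi$ with the label of $\bmu_c$, where $c$ is uniform, $\bm\xi\sim N(0,I_d)$, and $\tau\in[0,1]$ is a parameter.
\end{asm}

\begin{asm}\label{A2}
$C\ln n\le k\le\min\{d,n\}/(C\ln n)$.
\end{asm}

\textbf{\ref{A1}} is the mixture model of \citet{frei} with Gaussian centers. When $\tau=0$, the task is to fit $k$ random points with arbitrary labels, as in \citet{vardi}.

Given the centers, let $S$ and $S'$ be independent samples of size $n$ from $\mD$. The network is trained on $S$. The attacker sees only $S'$ and computes a scaled difference of class sums, in the spirit of \citet{tramer}:
\[
\hat\vv=\frac{4k}{dn}\sum_{(\x,y)\in S'}y\x .
\]

\begin{lemma}\label{lem:v}
Under \textbf{\ref{A1}} and \textbf{\ref{A2}}, with probability $1-O(n^{-2})$, the vector $\hat\vv$ is a separator of $S$ and $\|\hat\vv\|\le8\sqrt{k/d}$.
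\end{lemma}

Theorem~\ref{thm:hard} already shows that no KKT point is robust at the scale $\sqrt d$ of the data when $k=o(d/\ln n)$.

\begin{cor}\label{cor:hard}
Assume \textbf{\ref{A1}} and \textbf{\ref{A2}}, and let $t=C(d/k+\sqrt{d\ln n})$. With probability $1-O(n^{-2})$, we have $\|t\hat\vv\|=O(\sqrt{d/k}+\sqrt{k\ln n})$ and
\[
\PP_{(\x,y)\sim\mD}\big[\,yf_{\bth}(\x-ty\hat\vv)\le-1\text{ for every KKT point }\bth\,\big]\ge1-n^{-2}.
\]
\end{cor}

Our main theorem removes the term $\sqrt{k\ln n}$. Let $\mD_y$ be the law of the input given the label $y$, and let $\widehat\mD_y$ be the empirical distribution of the training inputs with label $y$. The training error of $f$ on this class is $\rho_y=\widehat\mD_y\{yf\le0\}$.

\begin{asm}\label{A3}
The network satisfies $\rho_1+\rho_{-1}\le\frac12-\eps$.
\end{asm}

Such a network takes both signs, so $M_1$ and $M_{-1}$ are positive.

\begin{theorem}\label{thm:main}
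Under \textbf{\ref{A1}} and \textbf{\ref{A2}}, the following holds with probability $1-O(n^{-2})$. For every $S$-conic network $f$ satisfying \textbf{\ref{A3}}, every separator $\vv$ of $S$, every label $y$, and every
\[
t\ge C\,\frac{M}{M_{-y}}\cdot\frac dk,
\]
we have
\begin{equation}\label{eq:fool}
\nu\{\x: yf(\x-ty\vv)<0\}\ge1-\rho_{-y}-\eps\qquad\text{for }\nu=\mD_y\text{ and for }\nu=\widehat\mD_y.
\end{equation}
\end{theorem}

The theorem places no bound on the width or the norm of $f$. It remains to control the ratio $M/M_{-y}$.

\begin{cor}\label{cor:main}
Under \textbf{\ref{A1}} and \textbf{\ref{A2}}, there is $C'=C'(\eps)$ such that the following holds with probability $1-O(n^{-2})$. For $B>0$, take $\vv=\hat\vv$ and $t=C'Bd/k$, so that
\[
\|t\hat\vv\|\le8C'B\sqrt{d/k}.
\]
Then every $S$-conic network $f$ satisfying \textbf{\ref{A3}} obeys \eqref{eq:fool}
\begin{enumerate}
\item for at least one label, with $B=1$;
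\item for both labels, with $B=1/\kappa$, if $f$ is a leaky network of slope $\kappa$ satisfying \eqref{eq:conic};
\item for both labels, if $y_if(\x_i)\ge1$ on at least half of each class and $P\le B\sqrt{k/d}\le\frac14$.
\end{enumerate}
Provided $B\le\frac14\sqrt{d/k}$, case 3 covers every KKT point whose objective is at most $B/16$ times the optimum of \eqref{eq:mm}, and every KKT point of width at most $B/8$.
\end{cor}

By case 1, a perturbation of norm $O(\sqrt{d/k})$ lowers the class-averaged accuracy of every KKT point to at most $(1+\eps)/2$, essentially that of a constant classifier. By case 3, it lowers the accuracy of every global minimizer to at most $\eps$. For $n=d^2$ and $k$ of order $d/\ln d$, the norm is $O(\sqrt{\ln d})$.

\begin{note}
The vector $\hat\vv$ is computed without $S$. By a union bound, it works against networks trained on $r$ independent samples with probability $1-O(rn^{-2})$. The hypothesis \textbf{\ref{A3}} concerns only training error. We do not assume or prove that $f$ generalizes: \eqref{eq:fool} bounds its accuracy on perturbed test points in either case.
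\end{note}

\section{Limits of Transferability}\label{sec:limits}

The norm in Corollary~\ref{cor:main} cannot be improved, even by an attacker who knows the network and the input. Moreover, case 1 cannot be extended to both labels for all conic networks.

\begin{theorem}\label{thm:limits}
Under \textbf{\ref{A1}} and \textbf{\ref{A2}}, the following hold with probability $1-O(n^{-2})$.
\begin{enumerate}
\item For every global minimizer of \eqref{eq:mm}, no perturbation of norm less than $\frac1{16}\sqrt{d/k}$ changes the prediction at any training point.
\item Some $S$-conic network has no training errors and is negative within distance $\sqrt d/12$ of every training point with label $-1$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

Stationary points of training are monotone along every linear separator of their training set. For random clusters, this yields a transferable perturbation of the optimal size $\sqrt{d/k}$ with the number of clusters almost as large as the dimension.

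Several questions remain. For KKT points of large width and large norm, we defeat one class at the optimal size but need $O(\sqrt{d/k}+\sqrt{k\ln n})$ for the other. Is the second term necessary? By Theorem~\ref{thm:limits}, removing it would take more than the cone condition. Our proofs also need a separator, so the conjecture of \citet{frei} stays open for data that is not linearly separable. Finally, a first-layer neuron in a deeper network can influence the output with different signs at different inputs, and we do not know what should replace Lemma~\ref{lem:mono} there.

\newpage
\appendix
\section{Proof of Results}

Throughout, $z_j(\x)=\ip{\w_j}{\x}+b_j$, and $c_0$ is an absolute constant whose value may change from line to line.

\subsection{Proof of Theorem \ref{thm:sep}}

\begin{proof}
By \eqref{eq:conic}, $|z_j(\x)|\le(R^2+1)m_j$. Put $e=t-R^2-1>0$. By Lemma~\ref{lem:mono}, $z_j(\x-ty\vv)$ is at most $-em_j$ if $s_j=y$, and at least $em_j$ if $s_j=-y$. Hence $yf(\x-ty\vv)\le-eM_{-y}$. Since $f$ takes the sign $-y$ somewhere, $M_{-y}>0$.
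\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}

\begin{proof}
Write $f=f_{\bth}$ in conic form. By \eqref{eq:kkt},
\begin{equation}\label{eq:pre}
z_j(\x)=s_j\sum_l\beta_{lj}y_lK(\x_l,\x),
\end{equation}
and $\beta_{ij}>0$ implies both $y_if(\x_i)=1$ and $z_j(\x_i)\ge0$. Negating the labels, $f$ and $\vv$ if necessary, we may assume $y=1$.

Let $\x$ be attached to $I$ and put $\x'=\x-2p\vv$. For $i\in I$ and any $l$, attachment gives $y_l\ip{\x_l}{\x_i-\x}\ge-2p$, so $y_l\ip{\x_l}{\x_i-\x'}\ge0$. By Lemma~\ref{lem:mono},
\begin{equation}\label{eq:dom}
s_jz_j(\x')\le s_jz_j(\x_i)\qquad\text{for all $j$ and all $i\in I$}.
\end{equation}

We first show that $f(\x')\le1$. If $\beta_{ij}>0$ for some $i\in I$ and some $j$, then \eqref{eq:dom} gives $f(\x')\le f(\x_i)=1$. Otherwise \eqref{eq:pre} gives $z_j(\x')\le pm_j-2pm_j\le0$ whenever $s_j=1$, so $f(\x')\le0$.

Next, every neuron with $s_j=-1$ has $z_j(\x')\ge0$. Indeed, if $\beta_{ij}>0$ for some $i\in I$, then $z_j(\x')\ge z_j(\x_i)\ge0$ by \eqref{eq:dom}. Otherwise $z_j(\x')\ge-pm_j+2pm_j\ge0$. Together with Lemma~\ref{lem:mono}, these two facts give
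\[
f(\x'-u\vv)\le1-uM_{-1}\qquad\text{for all }u\ge0.
\]

Finally, let $J$ be a cluster with label $-1$ and pick $i\in J$. Since $|K(\x_l,\x_i)|\le D$ for all $l$,
\[
1\le-f(\x_i)\le D\sum_{j:s_j=-1}\ \sum_{l\in J}\beta_{lj}+pM_{-1}.
\]
Averaging over $J$ yields $1\le(D/k_{-1}+p)M_{-1}$. So $f(\x'-u\vv)\le-1$ for all $u\ge2p+2D/k_{-1}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:v} and Corollary \ref{cor:hard}}\label{app:basic}

By a Chernoff bound and \textbf{\ref{A2}}, with probability at least $1-4ke^{-n/(12k)}\ge1-n^{-2}$, every cluster contains between $n/(2k)$ and $3n/(2k)$ points of each of $S$ and $S'$. \emph{In the rest of the appendix we condition on the cluster indices and assume these bounds.}

We use the following form of Bernstein's inequality. Let $\uu,\uu'\in\R^d$ have i.i.d.\ centered, jointly Gaussian coordinate pairs with variances $a^2$ and $b^2$. Since $\ln n\le d$, with probability at least $1-n^{-8}$,
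\begin{equation}\label{eq:bern}
|\ip{\uu}{\uu'}-\EE\ip{\uu}{\uu'}|\le c_0ab\sqrt{d\ln n}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:v}]
Each coordinate of $\hat\vv$ has variance at most
\[
\Big(\frac{4k}{dn}\Big)^2\Big(\frac{3n^2}{2k}+n\Big)\le\frac{32k}{d^2}.
\]
So \eqref{eq:bern} gives $\|\hat\vv\|^2\le64k/d$. Also $\EE\,y_i\ip{\hat\vv}{\x_i}\ge\frac{4k}{dn}\cdot\frac n{2k}\cdot d=2$. By \eqref{eq:bern} and \textbf{\ref{A2}}, the deviation from this mean is at most $c_0\sqrt{k\ln n/d}\le1$. A union bound over $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hard}]
The mean of $\ip{\x_i}{\x_l}$ is $0$ for different clusters, $d$ for distinct indices in one cluster, and $(1+\tau^2)d$ for $i=l$. By \eqref{eq:bern}, with probability at least $1-n^{-6}$, all these inner products are within $p-1$ of their means, where $p=c_0\sqrt{d\ln n}$. For a fresh point $\x$, the same is true of all $\ip{\x}{\x_l}$ with probability at least $1-n^{-7}$. When both events hold, $\x$ is attached to its cluster. By Markov's inequality, with probability $1-O(n^{-2})$ over the centers and $S$, attachment fails with $\mD$-probability at most $n^{-2}$. Now apply Theorem~\ref{thm:hard} with $D=2d+p$, $k_{\pm1}\ge\eps k$ and the separator of Lemma~\ref{lem:v}.
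\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Set
\[
\delta=\eps/8,\qquad\Delta=d/k,\qquad q=2\ln n,\qquad Q=\Delta\sqrt{k/q}.
\]
By \textbf{\ref{A2}}, $1\le q\le\Delta$ and $Q\ge\Delta\sqrt{C/2}$. The constants $C_1$ and $C_2$ below depend only on $\eps$, and $C$ is chosen after them. Let $\g\sim N(0,(1+\tau^2)I_d)$ be independent of the data. We prove one lemma for each ingredient of the argument and then combine them.

For a finite set $X\subset\R^d$, let $\|\w\|_X$ be the least value of $\sum_{\x\in X}|\alpha_{\x}|$ over all representations $\w=\sum_{\x\in X}\alpha_{\x}\x$. Define
\[
\mF(X)=\Big\{\sum_js_j\sigma(\ip{\w_j}{\cdot}+b_j)\ :\ s_j\in\{\pm1\},\ \sum_j\|\w_j\|_X\le1,\ \sum_j|b_j|\le Q\Big\}.
\]
This class is closed under negation. From now on $X$ is the set of inputs of $S$.

\begin{lemma}\label{lem:compare}
Let $H=C_1\Delta$, with $C_1=C_1(\eps)\ge10$ sufficiently large. With probability at least $1-4n^{-2}$, for all $h\in\mF(X)$ and all $\nu\in\{\mD_1,\mD_{-1},\widehat\mD_1,\widehat\mD_{-1}\}$,
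\[
\nu\{h\ge0\}\le\PP_{\g}\{h(\g)>-H\}+\delta .
\]
\end{lemma}

The class $\mF(X)$ depends on the data. We handle this by symmetrizing over the union of the sample and a ghost sample, a known device for such classes (see \citealp{foster}), applied here to whole clusters. We then remove the nonlinearities by contraction, as in \citet{bm}. We use Theorem~4.12 of \citet{lt} in the following form. If $r_c$ are independent random signs, $\mathcal T$ is a bounded set of vectors, and each $\varphi_c$ is $1$-Lipschitz with $\varphi_c(0)=0$, then
\begin{equation}\label{eq:contr}
\Big\|\sup_{\uu\in\mathcal T}\Big|\sum_cr_c\varphi_c(u_c)\Big|\Big\|_{L^q}\le2\,\Big\|\sup_{\uu\in\mathcal T}\Big|\sum_cr_cu_c\Big|\Big\|_{L^q}.
\end{equation}
Weights $\omega_c>0$ can be inserted on both sides, by using the maps $u\mapsto\omega_c\varphi_c(u/\omega_c)$.

\begin{proof}
Fix one of the four measures and write it as $\nu=\sum_c\omega_c\nu_c$. Here $\nu_c$ is either $N(\bmu_c,\tau^2I_d)$ or the empirical distribution of the training inputs in cluster $c$. The weights are deterministic, sum to one, and vanish on clusters of the other label. They satisfy
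\[
\sum_c\omega_c^2\le\max_c\omega_c\le\omega:=\frac3{\eps k}.
\]
Let $\psi(u)=\min\{1,\sigma(1+u/H)\}$. This function is $(1/H)$-Lipschitz, and $\mathbf 1[u\ge0]\le\psi(u)\le\mathbf 1[u>-H]$. It therefore suffices to show that
\[
\Xi=\sup_{h\in\mF(X)}\big|\EE_{\x\sim\nu}\psi(h(\x))-\EE_{\g}\psi(h(\g))\big|
\]
exceeds $\delta$ with probability at most $n^{-2}$.

Given the data, draw $\g_c\sim\nu_c$ independently. Let the block $Z_c$ consist of $\bmu_c$, the training inputs in cluster $c$, and $\g_c$. The blocks are independent. Each $\g_c$ and each training input has the same marginal law as $\g$. Let $(Z_c')_c$ be an independent copy of the blocks, with inputs $X'$ and points $\g_c'$. Jensen's inequality, applied to the draws of the $\g_c$ and of the copy, gives
\[
\|\Xi\|_{L^q}\le\Big\|\sup_{h\in\mF(X\cup X')}\Big|\sum_c\omega_c\big[\psi(h(\g_c))-\psi(h(\g_c'))\big]\Big|\Big\|_{L^q},
\]
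where we have also enlarged the class. Exchanging $Z_c$ and $Z_c'$ preserves the joint law and the set $X\cup X'$, and it negates the $c$th term. We may therefore multiply the terms by independent random signs $r_c$. Subtracting $\psi(0)$ from $\psi$, and using the triangle inequality and \eqref{eq:contr}, we obtain
\[
\|\Xi\|_{L^q}\le\frac4H\Big\|\sup_{h\in\mF(X\cup X')}\Big|\sum_c\omega_cr_ch(\g_c)\Big|\Big\|_{L^q}.
\]
Each such $h$ has $\sum_j(\|\w_j\|_{X\cup X'}+|b_j|/Q)\le2$. By homogeneity of $\sigma$, the supremum is at most twice the supremum over single neurons with $\|\w\|_{X\cup X'}+|b|/Q\le1$. A second use of \eqref{eq:contr} removes $\sigma$ and leaves a linear function of $(\w,b)$. Hence
\begin{equation}\label{eq:xi}
\|\Xi\|_{L^q}\le\frac{16}H\bigg(\Big\|\max_{\x\in X\cup X'}\Big|\sum_c\omega_cr_c\ip{\x}{\g_c}\Big|\Big\|_{L^q}+Q\Big\|\sum_c\omega_cr_c\Big\|_{L^q}\bigg).
\end{equation}

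By Khintchine's inequality, the second term in parentheses is at most $c_0Q\sqrt{q\omega}=c_0\Delta\sqrt{3/\eps}$. For the first term, fix one of the $2n$ inputs $\x$, belonging to $Z_a$ or $Z_a'$. The summand $c=a$ is at most $\omega(\|\x\|^2+\|\g_a\|^2)/2$ in absolute value. Since $q\le d$, its $L^q$ norm is at most $c_0\omega d$. Given $\x$ and the signs, the sum over $c\ne a$ is a centered Gaussian with variance at most $2\omega\|\x\|^2$. Its $L^q$ norm is thus at most $c_0\sqrt{q\omega d}$. Since $q\le\Delta$, both bounds are at most $c_0\Delta/\eps$. Taking the maximum over $2n$ inputs costs a factor $(2n)^{1/q}\le e$.

Substituting in \eqref{eq:xi} gives $\|\Xi\|_{L^q}\le c_0/(\eps C_1)$, which is at most $\delta/e$ for large $C_1$. By Markov's inequality, $\PP\{\Xi>\delta\}\le e^{-q}=n^{-2}$.
\end{proof}

The next lemma limits cancellation inside the cone. It holds even when $n$ is much larger than $d$.

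\begin{lemma}\label{lem:cancel}
With probability at least $1-n^{-2}$, for all $\bal,\bal'\in\R^n$ with $0\le\alpha_i'\le\alpha_i$ and $\sum_i\alpha_i\le1$,
\[
\Big\|\sum_i\alpha_i'y_i\x_i\Big\|\le\Big\|\sum_i\alpha_iy_i\x_i\Big\|+c_0\sqrt{\ln n}.
\]
\end{lemma}

\begin{proof}
The $d\times n$ matrix with columns $y_i\x_i$ has independent $N(0,\Sigma)$ rows, where
\[
\Sigma_{il}=\mathbf 1[\text{$i$ and $l$ lie in the same cluster}]+\tau^2\mathbf 1[i=l].
\]
It is therefore distributed as $G\Sigma^{1/2}$, for a standard Gaussian matrix $G$. Theorem~1.4 of \citet{liaw} states that, for bounded $\mathcal T\subset\R^n$, with probability at least $1-e^{-a^2}$,
\[
\sup_{\uu\in\mathcal T}\big|\|G\uu\|-\sqrt d\|\uu\|\big|\le c_0\Big(\EE_{\bm\xi\sim N(0,I_n)}\sup_{\uu\in\mathcal T}\ip{\bm\xi}{\uu}+a\sup_{\uu\in\mathcal T}\|\uu\|\Big).
\]
Take $\mathcal T=\{\Sigma^{1/2}\bal:\|\bal\|_1\le1\}$ and $a=\sqrt{2\ln n}$. This set is the convex hull of $2n$ vectors of norm at most $\sqrt2$, so the right side is at most $c_0\sqrt{\ln n}$. The entries of $\Sigma$ are nonnegative, so $\|\Sigma^{1/2}\bal'\|\le\|\Sigma^{1/2}\bal\|$. Applying the deviation bound to both vectors proves the lemma.
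\end{proof}

The last lemma says that if all partial sums of a family of vectors are short, then a fixed share of them is nearly active on almost every Gaussian input.

\begin{lemma}\label{lem:active}
Let $\pi$ be a probability distribution on a finite set $J$, let $\uu_j\in\R^d$ for $j\in J$, and let $\Lambda>0$. Suppose $\|\sum_j\pi_j\zeta_j\uu_j\|\le\Lambda$ for all $\bm\zeta\in[0,1]^J$. Then, with probability at least $1-4\delta$ over $\g$,
\[
\pi\{j:\ip{\uu_j}{\g}\ge-16\Lambda/\delta^3\}\ge\delta^3/128 .
\]
\end{lemma}

\begin{proof}
Put $\Gamma=8\Lambda/\delta^2$. Suppose first that $\pi\{\|\uu_j\|\le\Gamma\}\ge\frac12$, and let $\pi'$ be $\pi$ conditioned on this set. For each such $j$ we have $\EE|\ip{\uu_j}{\g}|\le2\Gamma$. So the event $\ip{\uu_j}{\g}<-2\Gamma/\delta=-16\Lambda/\delta^3$ has probability at most $\delta$. By Markov's inequality, with probability at least $1-2\delta$ it occurs for a set of indices of $\pi'$-measure at most $\frac12$. The remaining indices have $\pi$-measure at least $\frac14$.

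Otherwise, let $\pi'$ be $\pi$ conditioned on $\{\|\uu_j\|>\Gamma\}$. For these $j$, the variable $Y_j=\ip{\uu_j}{\g}/(\sqrt{1+\tau^2}\,\|\uu_j\|)$ is standard normal. Taking $\zeta_j=\Gamma/\|\uu_j\|$ on this set and $\zeta_j=0$ elsewhere gives
\[
\Big\|\sum_j\pi_j'\frac{\uu_j}{\|\uu_j\|}\Big\|\le\frac{2\Lambda}\Gamma=\frac{\delta^2}4 .
\]
Thus $\EE|\sum_j\pi_j'Y_j|\le\delta^2/4$. Also $\PP\{|Y_j|<\delta\}\le\delta$ and $\EE Y_j^2=1$. By Markov's inequality, the three events
\[
\Big|\sum_j\pi_j'Y_j\Big|\le\frac\delta4,\qquad\pi'\{j:|Y_j|<\delta\}\le\frac12,\qquad\sum_j\pi_j'Y_j^2\le\frac1\delta
\]
fail with probabilities at most $\delta$, $2\delta$ and $\delta$. When they all hold,
\[
\sum_j\pi_j'\sigma(Y_j)=\frac12\sum_j\pi_j'(|Y_j|+Y_j)\ge\frac12\Big(\frac\delta2-\frac\delta4\Big)=\frac\delta8 .
\]
The Cauchy--Schwarz inequality now gives $\pi'\{Y_j>0\}\ge\delta^3/64$. These indices have $\pi$-measure at least $\delta^3/128$.
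\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix data for which Lemmas~\ref{lem:compare} and~\ref{lem:cancel} hold. All remaining probabilities are over $\g$. The conclusions of both lemmas are symmetric in the labels, so we may assume $y=-1$. Rescale $f$ so that $M=1$, and put $\eta=M_1$. Then $\pm f\in\mF(X)$.

\emph{Step 1: the signed sum of the weights is short.} Apply Lemma~\ref{lem:compare} to $f$ with $\widehat\mD_1$, and to $-f$ with $\widehat\mD_{-1}$. This gives
\begin{equation}\label{eq:small}
\PP\{f(\g)>-H\}\ge1-\rho_1-\delta,\qquad\PP\{f(\g)<H\}\ge1-\rho_{-1}-\delta .
\end{equation}
Let $\uu=\sum_js_j\w_j$. Since $\sigma(a)-\sigma(-a)=a$ and $\sum_j|b_j|\le1$, we have $|f(\x)-f(-\x)-\ip{\uu}{\x}|\le2$ for all $\x$. The vectors $\g$ and $-\g$ have the same law, so \eqref{eq:small} and \textbf{\ref{A3}} give
\[
\PP\{\ip{\uu}{\g}<2H+2\}\ge1-\rho_1-\rho_{-1}-2\delta\ge\frac12+\frac{3\eps}4 .
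\]
If $\uu\ne0$, the centered Gaussian $\ip{\uu}{\g}$ has density at most $1/(2\|\uu\|)$. The left side is then at most $\frac12+(H+1)/\|\uu\|$. Hence $\|\uu\|\le3H/\eps$.

\emph{Step 2: many positive neurons are nearly active.} We have $\uu=\sum_i\alpha_iy_i\x_i$, where the coefficients $\alpha_i=\sum_j\beta_{ij}$ sum to one. Let $J=\{j:s_j=1,\ m_j>0\}$. For $\bm\zeta\in[0,1]^J$, the vector $\sum_{j\in J}\zeta_j\w_j$ has coefficients $\sum_{j\in J}\zeta_j\beta_{ij}\in[0,\alpha_i]$. By Lemma~\ref{lem:cancel}, and because $H\ge C_1\sqrt{\ln n}$ with $C_1$ large,
\[
\Big\|\sum_{j\in J}\zeta_j\w_j\Big\|\le\frac{3H}\eps+c_0\sqrt{\ln n}\le\frac{4H}\eps .
\]
Apply Lemma~\ref{lem:active} with $\pi_j=m_j/\eta$, $\uu_j=\w_j/m_j$ and $\Lambda=4H/(\eps\eta)$. Put $T=16\Lambda/\delta^3+1$ and recall that $|b_j|\le m_j$. With probability at least $1-4\delta$,
\begin{equation}\label{eq:active}
\sum_{j\in J:\ z_j(\g)\ge-Tm_j}m_j\ \ge\ \frac{\eta\delta^3}{128}.
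\end{equation}

\emph{Step 3: the perturbation.} Let $t_0=T+256H/(\eta\delta^3)$. Then $\eta t_0\le C_2\Delta$ for a constant $C_2=C_2(\eps)\ge2C_1$. Choose $C\ge2(C_2+1)^2$, so that $1+C_2\Delta\le Q$. Let $h$ be obtained from $f$ by adding $t_0m_j$ to the bias of each neuron $j\in J$. The absolute values of its biases sum to at most $1+\eta t_0\le Q$, so $\pm h\in\mF(X)$.

No term of $f$ decreases in passing to $h$. At $\g$, each neuron counted in \eqref{eq:active} gains at least $(t_0-T)m_j$. So \eqref{eq:active} implies $h(\g)\ge f(\g)+2H$. Together with \eqref{eq:small}, this gives $\PP\{h(\g)>H\}\ge1-\rho_1-5\delta$. Lemma~\ref{lem:compare}, applied to $-h$, now yields
\[
\nu\{h\le0\}\le\PP\{h(\g)<H\}+\delta\le\rho_1+6\delta\le\rho_1+\eps
\]
for $\nu=\mD_{-1}$ and $\nu=\widehat\mD_{-1}$. Finally, let $\vv$ be any separator and let $t\ge C\Delta/\eta\ge t_0$. By Lemma~\ref{lem:mono}, $f(\x+t\vv)\ge h(\x)$ for all $\x$. This proves \eqref{eq:fool}.
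\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}\label{app:cor}

\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:v}, \ref{lem:compare} and~\ref{lem:cancel}. By Theorem~\ref{thm:main}, it suffices to show $M/M_{-y}=O(B)$. In case 1, some label has $M_{-y}\ge M/2$. In case 2, splitting each leaky neuron as in Section~\ref{sec:conic} gives $M/M_{\pm1}\le(1+\kappa)/\kappa\le2/\kappa$.

In case 3, Lemma~\ref{lem:mono} gives $M\le P\|\hat\vv\|\le8B/\Delta$. We claim that $M_1>1/(2H)$. Suppose not, and let $A=\sum_{j:s_j=1}\sigma(z_j)$. The function $2H(A-1)$ belongs to $\mF(X)$, since a constant is a neuron with zero weight vector and $1+2H\le Q$. It is nonnegative on at least half of the positive training points, because $A\ge f$. By Lemma~\ref{lem:compare} and Markov's inequality,
\[
\frac12-\delta\le\PP\Big\{A(\g)>\frac12\Big\}\le2\,\EE A(\g)\le2\Big(\frac P{\sqrt\pi}+M_1\Big)\le\frac1{2\sqrt\pi}+\frac1{10}<0.4 .
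\]
This contradicts $\delta\le1/32$. The same argument applies to $M_{-1}$, so $M/M_{\pm1}\le16C_1B$.

It remains to bound $P$ for the two families of KKT points. We always have $P=\sum_j|a_j|\|\tilde\w_j\|\le\frac12\|\bth\|^2$. The network $\sigma(\ip{\hat\vv}{\x})-\sigma(-\ip{\hat\vv}{\x})$ is feasible for \eqref{eq:mm}. With its two layers balanced, it has objective $2\|\hat\vv\|\le16\sqrt{k/d}$. So an objective at most $B/16$ times the optimum implies $P\le B\sqrt{k/d}$.

Now consider a KKT point of width $L$. Taking the inner product of the first equation in \eqref{eq:kkt} with $(\tilde\w_j,\tilde b_j)$ gives $\|\tilde\w_j\|^2+\tilde b_j^2=a_j^2$. The second equation gives $\sum_ja_j^2=\sum_i\lambda_iy_if_{\bth}(\x_i)=\sum_i\lambda_i$. Since $f_{\bth}(\x_i)\ne0$, each $i$ has $\sigma'_{ij}=1$ for some $j$ with $a_j\ne0$. Therefore
\[
P\le\sum_i\lambda_i\le\sum_{j:a_j\ne0}\sum_i\lambda_i\sigma'_{ij}\le\sum_{j:a_j\ne0}\frac{\ip{\tilde\w_j}{\hat\vv}}{a_j}\le L\|\hat\vv\|\le8L\sqrt{k/d}.\qedhere
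\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:limits}}

\begin{proof}
Assume the events of Appendix~\ref{app:basic}. By Appendix~\ref{app:cor}, a global minimizer has $P\le16\sqrt{k/d}$. It is $P$-Lipschitz and has margin at least one on $S$, which proves the first claim.

For the second claim, let $\w^*$ be the shortest separator of $S$. By SVM duality it is a nonnegative combination of the $y_i\x_i$, and $\|\w^*\|\le\|\hat\vv\|\le8\sqrt{k/d}$. Recall that $p=c_0\sqrt{d\ln n}$ bounds the inner products between different clusters. The same event gives $d/2\le\|\x_i\|^2\le4d$. Consider the $S$-conic network
\[
f(\x)=\sigma(\ip{\w^*}{\x})-\sum_{i:y_i=-1}\sigma(\ip{\x_i-p\w^*}{\x}).
\]
At a positive training point the sum vanishes and the first term is at least one. Now let $y_i=-1$ and $\|\x-\x_i\|\le\sqrt d/12$. By \textbf{\ref{A2}}, $\|\x_i-p\w^*\|\le3\sqrt d$. So the $i$th term of the sum is at least $d/2-d/4=d/4$. The first term of $f$ is at most $\|\w^*\|\sqrt d/12\le\sqrt k<d/4$. Hence $f(\x)<0$.
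\end{proof}

\end{document}
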